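\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}

\title{Election Coding by Counting Dissenters:\\ A Short Proof of Perfect Byzantine Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few corrupted workers can overturn the majority vote on which sign-based distributed learning relies. Sohn, Han, Choi and Moon gave an explicit allocation of data to $n$ workers that preserves this vote under every attack on $b$ of them. Their proof solves an extremal problem through several pages of rearrangement arguments. This paper proves the same theorem, for the same code, parameters and redundancy, with a single injection: a worker that disagrees with the majority is charged to the last dissenting data partition it holds. The argument takes about a dozen lines and uses no auxiliary result. Separately, we shorten the analysis of their random Bernoulli codes. That analysis treats the workers as independent, and we show that its error bound can fail without this assumption.
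\end{abstract}

\section{Introduction}

Distributed training has to cope with limited bandwidth and with \emph{Byzantine} workers, whose messages are chosen by an adversary. \textsc{SignSGD with Majority Vote} (\textsc{SignSGD-MV}) \cite{bernstein18,bernstein19} saves bandwidth by sending one bit per coordinate and following the majority. When the vote is close, however, one corrupted bit can reverse the update.

\textsc{Election Coding}, due to Sohn, Han, Choi and Moon \cite{sohn}, protects the vote by letting each worker report the majority over several data partitions. Its strongest guarantee is Theorem~3 of \cite{sohn}: with an explicit deterministic allocation, the master recovers the uncorrupted majority for \emph{every} input and \emph{every} attack on $b$ workers. The purpose of this paper is to give a simple proof of that theorem.

The idea can be told as an election. Voters stand in a line, and a polling station serves $2b+1$ consecutive voters. If the overall loser carries a station, then the loser's last supporter there has at least $b$ fellow supporters ahead of her. She therefore stands in one of the station's last $b+1$ places. When stations are spaced $b+1$ apart, these places do not overlap. So the loser needs a different supporter for each station carried, and the first $b$ supporters in the line never play this role. Those $b$ unused votes offset the $b$ reports that the adversary can forge.

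\paragraph{Main contributions:}
Our main result is a direct proof of the perfect tolerance theorem at full strength (Theorem~\ref{thm:det}). It is given in its entirety in Section~\ref{sec:det}, which can be read immediately after Section~\ref{sec:model}.

For completeness, Section~\ref{sec:bern} treats the other two theorems of \cite{sohn}, which concern random allocations. One moment calculation gives a sharper local error bound, and both theorems follow under the independence assumptions that their original proofs use implicitly. We do not prove them for workers that share mini-batches. In that model the stated error bound is false (Proposition~\ref{prop:shared}). Our theorems are numbered as in \cite{sohn}.

\paragraph{Related works:}
The code and the theorem are from \cite{sohn}, whose proof is the only earlier one we know. It first characterizes perfect tolerance through a chain of four propositions. It then reduces the theorem to the inequality that $q\ge1$ stations cannot be carried with fewer than $b+q$ votes. To obtain this inequality, it finds the exact minimum number of votes: one transformation makes the carried stations consecutive, a second moves the votes into their overlaps, and the resulting configurations are optimized according to parity. We keep the division of workers into three types and, in effect, the same inequality. Our injection proves it directly, so the characterization, both transformations and the optimization are no longer needed. Charging a set to an extreme element is a standard counting device, and only its use here is claimed as new.

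Redundancy against Byzantine workers was used earlier in \textsc{Draco} \cite{draco}, which recovers a sum of gradients; see \cite{wullner} for a recent generalization. The works \cite{mengoli,paz} analyze uncoded majority vote against omniscient adversaries. In circuit complexity, \cite{kulikov,engels} study majorities of majorities with small fan-in. We use none of these results.

\paragraph{Notations:}
We write $[n]=\{1,\dots,n\}$ and $a+[n]=\{a+1,\dots,a+n\}$. Logarithms are natural.

\section{Framework for Byzantine-robust majority voting}\label{sec:model}

\subsection{Preliminary: \textsc{SignSGD-MV}}

The training data consist of $n$ partitions. Coordinates of the model are processed separately, so we fix one. A mini-batch from partition $j$ gives a gradient estimate $\tilde g_j$ with sign $m_j\in\{+1,-1\}$. The \emph{majority opinion} is $\mu=\maj(m_1,\dots,m_n)$, and \textsc{SignSGD-MV} moves the coordinate by $-\gamma\mu$, where $\gamma>0$ is the learning rate.

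\subsection{The \textsc{Election Coding} framework}

There are $n$ worker nodes. Node $i$ holds a set $P_i\subseteq[n]$ of partitions, whose indicator vector is row $i$ of the allocation matrix $\G$. The \emph{computational redundancy} is $r=\frac1n\sum_i|P_i|$. Node $i$ computes
\[
c_i=\maj(m_j: j\in P_i).
\]
The master receives $y_i=c_i$ from each intact node and an arbitrary sign $y_i$ from each Byzantine node. It uses $\hat\mu=\maj(y_1,\dots,y_n)$ in place of $\mu$. The allocation is \emph{perfect $b$-Byzantine tolerant} if $\hat\mu=\mu$ for all $(m_1,\dots,m_n)$ and all attacks on at most $b$ nodes.

\section{Random Bernoulli codes}\label{sec:bern}

In a Bernoulli code, the entries of $\G$ are independent and equal $1$ with probability $p$. A fixed set of $\alpha n$ nodes is Byzantine. Ties may be broken by any rule, since our upper bounds count them as errors. As in \cite{sohn}, we make the following assumptions on the loss $f$ and on each coordinate $g$ of its gradient.

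\begin{assumption}\label{as:loss}
We have $f\ge f^\star$ and $f(w+z)\le f(w)+\nabla f(w)^Tz+\frac12\sum_k\lambda_kz_k^2$ for all $w,z$. We put $\Lambda=\sum_k\lambda_k$.
\end{assumption}

\begin{assumption}\label{as:noise}
Each $\tilde g_j$ is an average of $B$ samples. The samples are i.i.d.\ and independent of $\G$. Their distribution is symmetric and unimodal about $g$, with variance at most $\sigma^2$.
\end{assumption}

The signal-to-noise ratio is $S=\sqrt B\,|g|/\sigma$. We say that batches are \emph{shared} if all nodes holding partition $j$ use the same $m_j$, as in Section~\ref{sec:model}. They are \emph{independent} if every node draws its own samples.

\subsection{Estimation error bound}

We begin with a single node. All proofs for this section are in the appendices.

\begin{lemma}[Local error]\label{lem:local}
Under Assumption~\ref{as:noise}, for every $p$ and every coordinate with $g\ne0$,
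\[
q:=\PP(c_i\ne\sign(g))\le\exp\Big(-\frac{np\,S^2}{2(S^2+3)}\Big).
\]
\end{lemma}

For $p\ge2\sqrt{C\log(n)/n}$, this is smaller than the bound
\[
q^\star=2\max\Big\{2n^{-2C},\ \exp\Big(-\sqrt{Cn\log n}\,\frac{S^2}{2(S^2+4)}\Big)\Big\}
\]
of \cite[Lemma 1]{sohn}. Hence the next theorem applies with the value used there, $u=u^\star_{\min}:=1-\max q^\star$, whenever it is positive. The maximum is over coordinates.

\begin{theorem}[Global error]\label{thm:global}
Suppose that Assumption~\ref{as:noise} holds, that batches are independent, and that $1-q\ge u>0$ on every coordinate. Let $\Delta>2$ and $a=\sqrt{\log(\Delta)/n}$. If
\begin{equation}\label{eq:portion}
1-\alpha>\frac{\big(a+\sqrt{a^2+4u}\big)^2}{8u^2},
\end{equation}
then $\PP(\hat\mu\ne\sign(g))<1/\Delta$ on every coordinate.
\end{theorem}

\subsection{Convergence analysis}

The descent argument of \cite{bernstein18,bernstein19}, also used in \cite{sohn}, needs the error bound to hold conditionally on the current model. We make this requirement explicit and claim no novelty for the argument.

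\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{as:loss} hold, let $\G$ and the batches be drawn afresh at each step, and let the hypotheses of Theorem~\ref{thm:global} hold at each iterate $w_t$ with the same $\Delta$. For $\gamma=\sqrt{(f(w_0)-f^\star)/(\Lambda T)}$,
\[
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla f(w_t)\|_1\le\frac{3\Lambda\gamma}{2(1-2/\Delta)}.
\]
\end{theorem}

\subsection{Remarks on shared batches}

The model of \cite{sohn} is described with shared batches, but the proof of its Theorem~1 takes the number of correct intact nodes to be binomial. The distinction matters.

\begin{prop}\label{prop:shared}
With shared batches, the conclusion of Theorem~\ref{thm:global} can fail, even for $p=2\sqrt{\log(n)/n}$ and $u=u^\star_{\min}$.
\end{prop}

\begin{remark}
The qualitative conclusion survives. If $\alpha<1/2$, the master errs only when some intact node does, so its error probability is at most $nq$ in either model. By Lemma~\ref{lem:local}, this tends to zero for fixed $S>0$ and $p=\Theta(\sqrt{\log(n)/n})$.
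\end{remark}

\section{Deterministic codes with perfect tolerance}\label{sec:det}

We return to the model of Section~\ref{sec:model}, with no probabilistic assumptions. Algorithm~\ref{alg:det} is the code of \cite[Algorithm 1]{sohn}, written in terms of the sets $P_i$. As there, $n$ must be odd for $s$ to be an integer.

\begin{algorithm}[h]
\caption{The deterministic allocation of \cite{sohn}}\label{alg:det}
\begin{algorithmic}
\STATE \textbf{Input:} An odd integer $n$ and an integer $0<b<\lfloor n/2\rfloor$.
\STATE \textbf{Initialize:} $s=\frac{n-1}{2}-b$ and $L=\lfloor\frac{s}{b+1}\rfloor+1$.
\STATE \textbf{Singleton nodes:} $P_i=\{i\}$ for $i\in[s]$.
\STATE \textbf{Window nodes:} $P_{s+l}=s+(l-1)(b+1)+[2b+1]$ for $l\in[L]$.
\STATE \textbf{Full nodes:} $P_i=[n]$ for $s+L<i\le n$.
\end{algorithmic}
\end{algorithm}

The allocation is well defined, since $s+L\le2s+1\le n$ and the last window ends at or before $2s+2b+1=n$. Call the last $b+1$ positions of a window its \emph{tail}. Each window is the previous one shifted by $b+1$, so \emph{the tails are pairwise disjoint}; see Fig.~\ref{fig:G}.

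\begin{figure}[h]
\[
\G=\begin{pmatrix}
1&0&0&0&0&0&0\\
0&1&0&0&0&0&0\\
0&0&1&\boxed{1}&\boxed{1}&0&0\\
0&0&0&0&1&\boxed{1}&\boxed{1}\\
1&1&1&1&1&1&1\\
1&1&1&1&1&1&1\\
1&1&1&1&1&1&1
\end{pmatrix}
\]
\caption{The code for $n=7$, $b=1$. The windows overlap, but their tails (boxed) do not.}\label{fig:G}
\end{figure}

\begin{theorem}[Sohn, Han, Choi and Moon]\label{thm:det}
For $0<b<\lfloor n/2\rfloor$, the allocation in Algorithm~\ref{alg:det} is perfect $b$-Byzantine tolerant. Its redundancy is
\begin{equation}\label{eq:r}
r=\frac{n+(2b+1)}{2}-\left(\left\lfloor\frac{n-(2b+1)}{2(b+1)}\right\rfloor+\frac12\right)\frac{n-(2b+1)}{n}.
\end{equation}
\end{theorem}

\begin{proof}
Call partition $j$ a \emph{dissenter} if $m_j\ne\mu$, and call node $i$ \emph{wrong} if $c_i\ne\mu$. There are at most $\frac{n-1}2=s+b$ dissenters. Say that $s-k$ of them lie in $[s]$, and list the others as $j_1<\dots<j_v$, so that $v\le b+k$. Exactly $s-k$ singleton nodes are wrong, and no full node is wrong.

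Charge each wrong window node to the last dissenter in its window. That dissenter is preceded in the window by at least $b$ other dissenters. Hence it is one of $j_{b+1},\dots,j_v$, and it lies in the tail of the window. The tails are disjoint, so no dissenter is charged twice. Thus at most $k$ window nodes are wrong.

In total, at most $s$ nodes are wrong. After an attack on $b$ nodes, at most $s+b<n/2$ of the received signs differ from $\mu$. Therefore $\hat\mu=\mu$.

For the redundancy, a singleton node omits $n-1$ partitions and a window node omits $2s$. So
\[
r=n-\frac{s(n-1)+2sL}{n}=(n-s)-\Big(L-\frac12\Big)\frac{2s}{n},
\]
which is \eqref{eq:r} because $2s=n-(2b+1)$.
\end{proof}

\begin{remark}[Other allocations]
The windows need not be intervals. The tolerance proof applies unchanged to any $(2b+1)$-subsets of $\{s+1,\dots,n\}$ whose sets of $b+1$ largest elements are pairwise disjoint.
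\end{remark}

\begin{remark}[Tightness]
If the set of dissenters is $[s]$, exactly $s$ nodes are wrong, and corrupting $b+1$ other nodes reverses the vote. So this code does not tolerate $b+1$ Byzantine nodes.
\end{remark}

\section{Conclusions}

The deterministic election code is perfectly tolerant because its windows have disjoint tails. Given this observation, one injection proves the theorem, and there is no need to identify the worst input. For Bernoulli codes, a direct moment bound controls the error of each node, while the stated bound at the master also needs independence between nodes.

\appendix

\section{Proofs of the theorems on Bernoulli codes}

\subsection{Proof of Theorem~\ref{thm:global}}

We use Hoeffding's inequality \cite{hoeffding}: a sum $X$ of $h$ independent $\{0,1\}$-valued variables satisfies $\PP(X\le\EE X-t)\le e^{-2t^2/h}$ for $t>0$.

Put $x=\sqrt{2(1-\alpha)}$. Condition \eqref{eq:portion} says that $x$ exceeds the positive root of $ux^2-ax-1$. Let $X$ count the nodes with $c_i=\sign(g)$ among the $h=nx^2/2$ intact nodes, whose outputs are independent. Then $\EE X-n/2\ge\frac n2(ux^2-1)>nax/2$. Under any attack,
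\[
\PP(\hat\mu\ne\sign(g))\le\PP(X\le n/2)<e^{-2(nax/2)^2/h}=e^{-na^2}=1/\Delta. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:conv}}

Each coordinate moves by $\pm\gamma$. Assumption~\ref{as:loss} and Theorem~\ref{thm:global}, applied conditionally on $w_t$, give
\[
\EE f(w_{t+1})\le\EE f(w_t)-\gamma(1-2/\Delta)\,\EE\|\nabla f(w_t)\|_1+\Lambda\gamma^2/2.
\]
Sum over $t<T$, use $f(w_0)-\EE f(w_T)\le f(w_0)-f^\star=T\Lambda\gamma^2$, and divide by $T\gamma(1-2/\Delta)$. \hfill$\square$

\section{Proofs of the lemma and the proposition}

\subsection{Proof of Lemma~\ref{lem:local}}

By symmetry, assume $g>0$. A sum of independent variables that are symmetric and unimodal about zero is again so (Wintner's theorem; see \cite[Theorem 2.1]{purkayastha}). Thus $\xi=(\tilde g_j-g)/g$ is symmetric and unimodal about zero, with $\EE\xi^2\le S^{-2}$. Consequently $F(t)=\PP(|\xi|\le t)$ is nondecreasing and concave on $[0,\infty)$. With $\delta=F(1)$, we get $\PP(m_j=\pm1)=(1\pm\delta)/2$ and $F(t)\le\delta\max\{1,t\}$. In particular $\delta>0$, and
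\[
S^{-2}\ge\int_0^\infty2t\,(1-F(t))\,dt\ge\int_0^{1/\delta}2t\,(1-\delta\max\{1,t\})\,dt=\frac{\delta^{-2}-\delta}{3}\ge\frac{\delta^{-2}-1}{3}.
\]
Hence $\delta^2\ge S^2/(S^2+3)$. This is a form of Gauss's classical inequality, which was applied to \textsc{SignSGD} in \cite{bernstein18}. The version with $4$ in place of $3$ appears in \cite{sohn,mengoli}.

Node $i$ can err only if $Z=\sum_jG_{ij}m_j\le0$. The terms of $Z$ are independent, so the usual Chernoff argument gives
\begin{align*}
q\le\inf_{0<z\le1}\EE z^Z
&=\inf_{0<z\le1}\Big(1-p+\frac p2\big((1+\delta)z+(1-\delta)z^{-1}\big)\Big)^n\\
&=\big(1-p+p\sqrt{1-\delta^2}\big)^n\le(1-p\delta^2/2)^n\le e^{-np\delta^2/2}.
\end{align*}
Here the infimum is approached as $z\to\sqrt{(1-\delta)/(1+\delta)}$. Inserting the bound on $\delta^2$ finishes the proof. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:shared}}

Take one coordinate, $B=1$ and standard Gaussian noise. Fix $|g|$ so that $\PP(m_j=\sign(g))=0.55$. Let $C=1$, $\alpha\le0.1$ and $\Delta=e^{n/4}$, so that $a=1/2$. As $n\to\infty$ we have $u^\star_{\min}\to1$, and the right side of \eqref{eq:portion} tends to $(1+\sqrt{17})^2/32<0.83$. So \eqref{eq:portion} holds for all large $n$.

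Let the Byzantine nodes send $y_i=c_i$; the worst attack can only increase the error. Then $\hat\mu$ depends only on $(m_1,\dots,m_n)$, on $\G$, and on any coins used for ties. If $(m_1,\dots,m_n)$ were uniform on $\{+1,-1\}^n$, some value of $\hat\mu$ would have probability at least $1/2$. Give $g$ the opposite sign. Under the true distribution, each sign vector has probability at least $0.45^n=0.9^n\cdot2^{-n}$. Since $e^{-1/4}<0.78$, for large $n$ we obtain
\[
\PP(\hat\mu\ne\sign(g))\ge\tfrac12\,(0.9)^n>e^{-n/4}=1/\Delta. \tag*{$\square$}
\]

\end{document}
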